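\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\err}{\operatorname{err}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{ex}[theo]{Example}

\title{Limits of the moment approach to\\ Multiobjective Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Pareto-optimal extreme points of a MultiObjective Linear Program (MOLP) can be sought by restricting its optimality conditions to a grid and solving moment relaxations, whose order then grows with the size of the coefficients. We study whether the grid can be removed, for bounded feasible regions and relaxations that include all products of the linear constraints. We give a nondegenerate MOLP with three variables, three constraints and three objectives for which no relaxation yields the convex hull of the Pareto-optimal set. If one right-hand side is changed by one unit, the hull is obtained, but first at order $\Theta(\sqrt\Delta)$, where $\Delta$ is the largest coefficient. Both lower bounds survive the addition of all valid polynomial equations. The number of objectives is optimal: the hull of the weakly Pareto-optimal set is always reached for two objectives. Its image in the objective space is always reached for three objectives, but not for four. We also prove that the relaxations always converge geometrically, and we give a necessary and sufficient condition for finite convergence on nondegenerate problems. It holds for generic right-hand sides.
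\end{abstract}

\maketitle

\section{Introduction}

Multiobjective linear programs are usually solved by pivoting \cite{EK} or by outer approximation \cite{Benson}. Blanco, Puerto and Ben-Ali \cite{BPB} proposed a different route, through semidefinite programming. They write the primal-dual optimality conditions of the weighted problems as a polynomial system, add univariate equations that confine each variable to a grid, and solve moment relaxations of the result. The degrees of the added equations are proportional to least common multiples of subdeterminants. The relaxation order therefore depends on the numerical size of the data, even in fixed dimension.

The natural improvement is to drop the grid. What remains consists of linear constraints and two bilinear equations. Its solution set is in general infinite, so one should ask for less than a list of its points. Following \cite{Lasserre}, we only ask that the first moments describe the convex hull of the Pareto-optimal set. The vertices of this polytope are the extreme points sought in \cite{BPB}. There are reasons to expect success. The relaxations are known to converge in the limit, and the sequential convexification of Balas \cite{Balas} reaches the hull of the same system in $m+n$ steps, for $m$ constraints and $n$ variables. See \cite{KT,NRT} for related convexifications of complementarity constraints. In \cite{BPB} the finiteness of the solution set is regarded as essential, but the system without the grid is not analyzed.

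We show that this improvement is impossible in general, and we locate the point where it breaks down. Throughout, feasible regions are polytopes, and the relaxations are strengthened by all products of the linear constraints.
\begin{enumerate}
\item For a problem with three variables, three constraints and three objectives, no order is exact. For a neighbouring problem with integer data of size $\Delta$, the first exact order is $\Theta(\sqrt\Delta)$, which is exponential in the input length (Theorem \ref{t:main}).
\item For two objectives some order is always exact (Theorem \ref{t:two}). In the objective space this remains true for three objectives and fails for four (Corollaries \ref{c:three} and \ref{c:four}).
\item The error always decays geometrically (Theorem \ref{t:geom}). For nondegenerate problems, a condition of linear algebra decides whether it is eventually zero or equal to $e^{-\Theta(N)}$ at order $N$ (Theorem \ref{t:crit}). The first case occurs for generic right-hand sides (Corollary \ref{c:generic}).
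\end{enumerate}

Failure of finite convergence is well documented for general polynomial problems \cite{BM}, and so is finite but arbitrarily late convergence \cite{HLM}. Closest to our examples are the obstructions of Netzer, Plaumann and Schweighofer \cite{NPS} and of Gouveia and Netzer \cite{GN}. The latter authors differentiate a hypothetical certificate at a boundary point of the set. We use the same idea, but in our setting certificates exist locally at every feasible point (Lemma \ref{l:local}). The failure is caused by a degenerate basic solution that is \emph{infeasible}. Turning such an argument into a degree bound by extremal inequalities for polynomials goes back to Stengle \cite{Stengle}. On the positive side, the finite convergence theorem of Nie \cite{Nie14} requires isolated minimizers, whereas ours fill whole faces. We rely instead on order units in ideals, a technique of Burgdorf, Scheiderer and Schweighofer \cite{BSS}.

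Section \ref{s:molp} defines the relaxations and collects the tools. Section \ref{s:ex} contains the examples and the lower bounds. Section \ref{s:exact} determines when the relaxations are exact, and Section \ref{s:conc} gives some conclusions.

\section{Multiobjective linear programming and its moment relaxations}\label{s:molp}

Let $C\in\R^{k\times n}$, $A\in\R^{m\times n}$ and $b\in\R^m$. We consider
\begin{equation}\tag{MOLP}
v\text{-}\min\ Cx\quad\text{s.t.}\quad x\in P:=\{x:\ Ax\ge b,\ x\ge0\},
\end{equation}
where $P$ is nonempty and bounded. The problem is \emph{nondegenerate} if the constraints active at each point of $P$ have linearly independent normals. Let $\Lambda=\{\lambda\in\R^k_+:\sum_\ell\lambda_\ell=1\}$ and
\[
D=\{(u,\lambda):\ \lambda\in\Lambda,\ A^tu\le C^t\lambda,\ 0\le u\le ub^D\},\qquad Q=P\times D .
\]
As in \cite{BPB}, $ub^D$ is any bound that retains an optimal dual solution for every weight. The set of \emph{valid triplets} is
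\begin{equation}\label{sys}\tag{Sys}
K=\{(x,u,\lambda)\in Q:\ u^t(Ax-b)=0,\ (C^t\lambda-A^tu)^tx=0\}.
\end{equation}
Equivalently, $K$ is the zero set in $Q$ of the duality gap $\lambda^tCx-b^tu$. Its projection $X$ on the $x$ variables consists of the minimizers of the weighted problems. This is the set of \emph{weakly} Pareto-optimal solutions, and minimizers for positive weights are Pareto-optimal. The set $X$ is a union of faces of $P$. Hence $H:=\operatorname{conv}X$ is a polytope whose vertices are the weakly Pareto-optimal extreme points.

We write $z=(x,u,\lambda)$ and regard polynomials as functions on the affine space $\sum_\ell\lambda_\ell=1$. The \emph{constraints} of $Q$ are the affine functions $g$ in its description by inequalities $g\ge0$. Let $T_N$ be the convex cone generated by the polynomials
\[
q^2\ell_1\cdots\ell_e,\qquad \ell_i\text{ affine and nonnegative on }Q,\quad e\geq 0,\quad 2\deg q+e\le 2N,
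\]
and let $T=\bigcup_NT_N$. This set is closed under sums and products. By Farkas' lemma, every element of $T_N$ can be written as
\begin{equation}\label{e:rep}
\sum_J g_J\,\|q_J\|^2,
\end{equation}
where $g_J$ runs over the products of distinct constraints and $q_J$ is a vector of polynomials of degree at most $N$.

\begin{defi}
For $N\ge1$, let $\LL_N$ be the set of linear functionals $L$ on the polynomials of degree at most $2N$ such that $L(1)=1$, $L\ge0$ on $T_N$, and $L(pq)=0$ whenever $p$ is one of the two bilinear polynomials in \eqref{sys} and $\deg q\le2N-2$. Put
\[
H_N=\{(L(x_1),\dots,L(x_n)):L\in\LL_N\},\qquad \err_N=\sup_{x\in H_N}\operatorname{dist}(x,H).
\]
The order $N$ is \emph{exact} if $H_N=H$, and \emph{exact in the objective space} if $CH_N=CH$.
\end{defi}

The set $\LL_N$ is the feasible region of a semidefinite program, with one localizing matrix for each product of constraints. In \cite{BPB} only single constraints are localized, and our lower bounds hold a fortiori for that weaker relaxation. Clearly $H\subseteq H_{N+1}\subseteq H_N\subseteq P$.

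We write $p\succeq p'$ if $p-p'$ agrees on $K$ with an element of $T$. Let $I$ be the ideal generated by the two bilinear polynomials. We use two classical theorems, both of which can be found in \cite{Marshall}.
\begin{itemize}
\item (Krivine--Stengle) If $p$ vanishes on $K$, then $-p^{2e}\in T+I$ for some $e\ge1$.
\item (Schm\"udgen) If $p>0$ on $Q$, then $p\in T$. If $p>0$ on $K$, then $p\succeq0$.
\end{itemize}
We also use the identity
\begin{equation}\label{e:id}
MM'\pm yy'=\tfrac12(M+y)(M'\pm y')+\tfrac12(M-y)(M'\mp y').
\end{equation}
The next lemma is standard. For its first part, compare \cite{Nie13}.

\begin{lem}\label{l:dual}
\begin{enumerate}
\item[(a)] If $p$ vanishes on $K$, then for all large $N$ we have $L(pq)=0$ whenever $L\in\LL_N$ and $\deg q\le N$. In particular, if $p'\succeq0$, then $L(p')\ge0$ on $\LL_N$ for all large $N$.
\item[(b)] Let $\emptyset\ne K'\subseteq K$ and $\deg p\le2N$. If no element of $T_N$ agrees with $p$ on $K'$, then some $L\in\LL_N$ satisfies $L(p)\le0$ and annihilates every polynomial of degree at most $2N$ that vanishes on $K'$.
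\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $-p^{2e}\in T+I$, and after multiplying by an even power of $p$ we may assume that $2e$ is a power of two. For large $N$ this gives $L(p^{2e})=0$. The Cauchy--Schwarz inequality $L(qq')^2\le L(q^2)L(q'^2)$, used repeatedly with $q'=1$, gives $L(p^2)=0$. One more application gives $L(pq)=0$.

(b) The restrictions to $K'$ of the polynomials of degree at most $2N$ form a finite-dimensional space. On it there is a nonzero functional $L$ that is nonnegative on $T_N$ and has $L(p)\le0$. Let $M$ bound the absolute values of all coordinates on $Q$. By \eqref{e:id} and induction, $M^e\pm\mu\in T_N$ for every monomial $\mu$ of degree $e\le2N$. Thus $|L(\mu)|\le M^eL(1)$, so $L(1)>0$ and $L$ can be normalized.
\end{proof}

\section{A three-objective problem with no exact relaxation}\label{s:ex}

For an integer $\Delta\ge16$ and $\beta\in\{1,2\}$, consider
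\begin{equation}\label{E}\tag{${\rm E}_{\beta,\Delta}$}
\begin{aligned}
v\text{-}\min\ &\big(\Delta x_1+(1-\Delta)x_2,\ \ (1-\Delta)x_1+\Delta x_2,\ \ \Delta x_1+\Delta x_2\big)\\
\text{s.t. }\ &x_1\le x_3+1,\quad x_2\le x_3+\beta,\quad x_3\le\Delta-1,\quad x\ge0 .
\end{aligned}
\end{equation}
The problem is nondegenerate, its feasible region is a combinatorial cube, and its constraint matrix is totally unimodular. We put
\[
h=x_3+1\in[1,\Delta],\qquad f=h-x_1-x_2 .
\]

The weighted objective has the form $c_1x_1+c_2x_2$. The map $\lambda\mapsto(c_1,c_2)$ is an affine bijection from $\Lambda$ onto the triangle $\{c_1\le\Delta,\ c_2\le\Delta,\ c_1+c_2\ge1\}$, with inverse
\begin{equation}\label{e:lam}
(2\Delta-1)\lambda=(\Delta-c_2,\ \Delta-c_1,\ c_1+c_2-1).
\end{equation}
Some $c_j$ is always positive, and then $x_j=0$ at every minimizer. Conversely, the interior points $(2,0)$ and $(0,2)$ of the triangle expose the facets $x_1=0$ and $x_2=0$. Therefore
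\[
X=\{x\in P:\ x_1x_2=0\}.
\]
All points of $X$ are Pareto-optimal, six of them are extreme points, and $\min_Hf=1-\beta$.

\begin{theo}\label{t:main}
Let $\varepsilon_N=10^{-8}\,\Delta N^{-2}\,e^{-18N/\sqrt\Delta}$. The following statements hold for \eqref{E}.
\begin{enumerate}
\item[(a)] For every $N\ge1$ there is $L\in\LL_N$ with $L(f)\le-\varepsilon_N$ that annihilates every polynomial of degree at most $2N$ vanishing on $K$.
\item[(b)] If $\beta=1$, no order is exact.
\item[(c)] If $\beta=2$, the first exact order lies between $10^{-5}\sqrt\Delta$ and $5\sqrt\Delta$.
\end{enumerate}
\end{theo}

The lower bounds depend only on three edges of the truncated pyramid
\[
\Phi=\{(x_1,x_2,h):\ 0\le x_1\le h,\ 0\le x_2\le h,\ 1\le h\le\Delta\}.
\]
They are traced, for $1\le t\le\Delta$, by
\[
\gamma_0(t)=(0,0,t),\qquad\gamma_1(t)=(t,0,t),\qquad\gamma_2(t)=(0,t,t).
\]
The three lines meet at $t=0$, outside $\Phi$. We have $f=t$ on $\gamma_0$, and $f=0$ on $\gamma_1$ and $\gamma_2$.

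\begin{lem}\label{l:lines}
Let $g_J$ run over the products of distinct functions among
\[
x_1,\quad x_2,\quad h-x_1,\quad h-x_2,\quad h-1,\quad 1-h/\Delta .
\]
Let $\varepsilon>0$, and suppose that $f+\varepsilon=\sum_Jg_J\|q_J\|^2$ on the three lines, where the $q_J$ are vectors of polynomials in $(x_1,x_2,h)$ of degree at most $N$. Then $\varepsilon>\varepsilon_N$.
\end{lem}

\begin{proof}
Fix $\alpha\in[2,\Delta/8]$ and put $S=[\alpha,\Delta/2]$, $r=\sqrt{2\alpha/\Delta}\le\frac12$ and $B=9^{rN}$. Chebyshev's bound on the growth of a polynomial $p$ of degree at most $N$ outside an interval gives
\begin{equation}\label{e:cheb}
\|p(0)\|\le\Big(\frac{1+r}{1-r}\Big)^N\max_S\|p\|\le B\max_S\|p\| .
\end{equation}
It applies to vector polynomials by taking scalar products with unit vectors. We claim that
\[
\delta:=B^2\sqrt{\varepsilon/\alpha}\ \ge\ 1/216 .
\]
We may assume $\delta\le1$, so that $\varepsilon\le B^2\varepsilon\le\alpha$.

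Differentiate the identity along $\gamma_0$ at $t=0$. The left side gives $1$. A term with a factor $x_1$ or $x_2$ vanishes on $\gamma_0$. A term with both factors $h-x_1$ and $h-x_2$ is divisible there by $t^2$. Twelve terms remain. Fix one of them. On $\gamma_0$ its product $g_J$ equals
\[
g(t)=t^i(t-1)^j(1-t/\Delta)^l,\qquad i,j,l\in\{0,1\}.
\]
Since $h-x_1=t$ on $\gamma_2$ and $h-x_2=t$ on $\gamma_1$, there is $s\in\{1,2\}$ such that $g_J$ equals the same polynomial $g(t)$ on $\gamma_s$.

Let $\mu=\min_Sg$. Then $\mu\ge\frac12$ and $|g(0)|\le1$. If $i+j\ge1$, then $\mu\ge\alpha/4$ and $|g'(0)|\le2$. Otherwise $|g'(0)|\le1/\Delta$. In both cases $|g'(0)|\le8\mu/\alpha$.

All terms are nonnegative for $t\in S$. On $\gamma_s$ they add up to $\varepsilon$, so $\|q_J(\gamma_s(t))\|^2\le\varepsilon/\mu$ on $S$. By \eqref{e:cheb}, the vector $v=q_J(0,0,0)$ satisfies
\[
\|v\|^2\le B^2\varepsilon/\mu\le2B^2\varepsilon\le2\alpha .
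\]
On $\gamma_0$ the terms add up to $t+\varepsilon\le2t$, so $q(t):=q_J(\gamma_0(t))$ satisfies $\|q(t)\|\le2\sqrt t$ on $S$. As $q(0)=v$, the quotient $(q(t)-v)/t$ is a polynomial, of norm at most $(2+\sqrt2)/\sqrt\alpha$ on $S$. Now \eqref{e:cheb} gives $\|q'(0)\|\le(2+\sqrt2)B/\sqrt\alpha$. The derivative of the term at $t=0$ is thus at most
\[
|g'(0)|\,\|v\|^2+2|g(0)|\,\|v\|\,\|q'(0)\|\le8\delta^2+2\sqrt2\,(2+\sqrt2)\,\delta\le18\delta .
\]
Summing the twelve terms gives $1\le216\delta$, as claimed. Hence $\varepsilon\ge\alpha B^{-4}/216^2$.

If $N\le\sqrt\Delta/4$, take $\alpha=\Delta/(8N^2)$. Then $B=3$ and $\varepsilon>3\cdot10^{-8}\Delta N^{-2}>\varepsilon_N$. Otherwise take $\alpha=2$. Then $B^4\le e^{18N/\sqrt\Delta}$ and $\varepsilon>4\cdot10^{-5}e^{-18N/\sqrt\Delta}$, which exceeds $\varepsilon_N$ because $\Delta N^{-2}<16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
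(a) Define an affine map $\Psi(x_1,x_2,h)=(x,u,\lambda)$ as follows. Take $x=(x_1,x_2,h-1)$ and $u=0$, and let $\lambda$ be given by \eqref{e:lam} with $(c_1,c_2)=(h-x_1,x_1)$. On $\Phi$ we have $0\le c_j\le\Delta$ and $c_1+c_2=h\ge1$. Thus $\Psi(\Phi)\subseteq Q$ for both values of $\beta$. The duality gap at the image is $x_1(h-x_1+x_2)$, which vanishes on the three lines. So $\Psi$ maps the three edges into $K$.

Suppose that $f+\varepsilon_N$ agrees on $K$ with an element of $T_N$. Compose with $\Psi$. Affine functions nonnegative on $Q$ become affine functions nonnegative on $\Phi$. By Farkas' lemma we obtain an identity as in Lemma \ref{l:lines}, with $\varepsilon=\varepsilon_N$. It holds on the three edges and hence on the three lines, a contradiction. Lemma \ref{l:dual}(b) now gives $L$.

(b) This follows from (a), since $f\ge0$ on $H$.

(c) Here $f\ge-1$ on $H$, while $\varepsilon_N>1$ for $N\le10^{-5}\sqrt\Delta$. This proves the lower bound. For the upper bound, put
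\[
g_1=h-x_1,\quad g_2=h+1-x_2,\quad f_1=g_1-\tfrac12x_2,\quad f_2=g_2-(1+\tfrac1\Delta)x_1 .
\]
Consider the section of $\{x\in P:f_1\ge0,\ f_2\ge0\}$ at height $h$. Its vertices are $(0,0)$, $(h,0)$, $(0,h+1)$ and the point where $f_1=f_2=0$. The first three belong to $X$. The last lies on the segment joining the points $(x_1,x_2,h)=(0,2,1)$ and $(\Delta,0,\Delta)$ of $X$. It therefore suffices to prove $L(f_1)\ge0$ and $L(f_2)\ge0$ for all $L\in\LL_N$, where
\[
N=2d\le5\sqrt\Delta,\qquad d=\lceil2\sqrt{\Delta+1}\,\rceil .
\]

Let $s=C^t\lambda-A^tu$. Then $s_j=c_j+u_j$ for $j=1,2$, so $s_1+s_2\ge1$ on $Q$. The polynomial $x_1x_2^2\sum_jx_js_j$ is annihilated by $L$, and each of its three summands lies in $T_3$. Hence $L(x_1^2x_2^2s_1)=0$, and in the same way $L(x_1^2x_2^2s_2)=0$. Since $x_1^2x_2^2(s_1+s_2-1)\in T_3$, we get $L(x_1^2x_2^2)=0$. By Cauchy--Schwarz,
\begin{equation}\label{e:x1x2}
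L(x_1x_2q)=0\qquad\text{whenever }\deg q\le N .
\end{equation}

Let ${\rm Ch}_d$ be the Chebyshev polynomial of degree $d$. The polynomial
\[
F(t)=\frac{\Delta+1}{2d^2t}\Big(1-{\rm Ch}_d\Big(1-\frac{2t}{\Delta+1}\Big)\Big)
\]
has degree $d-1$ and satisfies $F(0)=1$ and $0\le F(t)\le1/(4t)$ on $(0,\Delta+1]$. Define
\[
R_1=\Big(\frac{h-1}2F(h+1)\Big)^2,\quad p_1=\frac{1-R_1}{h+1},\quad
R_2=\Big(1-\frac h\Delta\Big)F(h),\quad p_2=\frac{1-R_2}h .
\]
These are polynomials in $h$, because $R_1(-1)=R_2(0)=1$. Modulo $x_1x_2$ we have
\[
(h+1)f_1\equiv g_1g_2+\tfrac12(h-1)x_2,\qquad hf_2\equiv g_1g_2+(1-\tfrac h\Delta)x_1 .
\]
Multiplying by $p_i$ and adding $R_if_i$ gives the identities
\begin{align*}
f_1+p_1x_1x_2&=p_1g_1g_2+R_1g_1+\tfrac12\big[(h-1)p_1-R_1\big]x_2,\\
f_2+p_2x_1x_2&=p_2g_1g_2+R_2g_2+\big[(1-\tfrac h\Delta)p_2-(1+\tfrac1\Delta)R_2\big]x_1 .
\end{align*}
On $[1,\Delta]$ we have
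\[
0\le R_1\le\frac{h-1}{64(h+1)},\qquad 0\le R_2\le\frac{1-h/\Delta}{4h}.
\]
Hence $p_1\ge\frac{63}{64(h+1)}$ and $p_2\ge\frac3{4h}$, and both square brackets are nonnegative. Thus all six coefficients on the right are nonnegative on $[1,\Delta]$ and have degree at most $2d$. By the Markov--Luk\'acs theorem each has the form $q^2+(h-1)(\Delta-h)\tilde q^2$ with $\deg q\le d$ and $\deg\tilde q<d$. So the right sides lie in $T_{d+1}\subseteq T_N$, and \eqref{e:x1x2} gives $L(f_i)\ge0$.
\end{proof}

The dependence on $\Delta$ persists after discretization. Let $K'$ consist of the $3\Delta$ valid triplets $\Psi(\gamma_i(t))$, $t=1,\dots,\Delta$. At these points $x$, $u$ and $(2\Delta-1)\lambda$ are integral. If $2N<\Delta$, an identity of degree at most $2N$ on $K'$ extends to the three lines, so part (a) holds with $K'$ in place of $K$. Consequently, whatever polynomial equations are added to \eqref{sys}, no order $N\le10^{-5}\sqrt\Delta$ is exact as long as these grid points remain solutions.

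The three objectives of \eqref{E} are linearly dependent, but this plays no role. Add a variable $0\le x_4\le1$ with costs $(1,1,-1)$, so that $C$ has rank three. Extend $\Psi$ by $x_4=0$ and a zero multiplier. The reduced cost of $x_4$ is $1-2\lambda_3$, which is positive on $\Psi(\Phi)$ by \eqref{e:lam}. Since $x_1x_2$ still vanishes on $X$, parts (a) and (b) hold with the same proof. With one more objective, the failure is visible in the objective space.

\begin{cor}\label{c:four}
There is a nondegenerate MOLP with $n=k=4$ and $C$ invertible for which no order is exact in the objective space.
\end{cor}

\begin{proof}
Let $y_1,y_2,y_3$ be the objectives of $({\rm E}_{1,\Delta})$. Add a variable $1\le x_4\le2$ and take the objectives
\[
y_1+x_4,\qquad y_2+x_4,\qquad y_3+x_3+x_4,\qquad y_3-x_3+x_4 ,
\]
which are linearly independent. We still have $c_1+c_2\ge1$, so $f\ge0$ on $H$. Extend $\Psi$ by $x_4=1$, give the constraints $x_4\ge1$ and $x_4\le2$ the multipliers $1$ and $0$, and split the weight $\lambda_3$ equally between the last two objectives. Again $\Psi$ maps $\Phi$ into $Q$ and the three edges into $K$. The proof of Theorem \ref{t:main}(a) gives $H_N\ne H$ for all $N$, and $C$ is injective.
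\end{proof}

\section{Finite versus geometric convergence}\label{s:exact}

We now show that these examples cannot be improved in the number of objectives or in the geometric type of their error, and we identify their cause. It is convenient to work in a slightly more general setting. Let $P$ and $D$ be any polytopes and $Q=P\times D$. Let $\Gamma(x,\omega)$ be affine in each argument and nonnegative on $Q$, with zero set $K\subseteq Q$. Define $T$ and $\succeq$ as before; Schm\"udgen's theorem still applies. For a MOLP, $\omega=(u,\lambda)$ and $\Gamma$ is the duality gap.

A \emph{cell} is a nonempty face $F\times G$ of $Q$ contained in $K$. If $\Gamma$ vanishes at a relative interior point of a face, it vanishes on that face. Hence $K$ is the union of its cells. The \emph{fibres} $P_\omega=\{x\in P:\Gamma(x,\omega)=0\}$, $\omega\in D$, are faces of $P$. For a MOLP, the nonempty fibres are the optimal faces of the weighted problems. An affine function $f$ of $x$ is \emph{valid} if it is nonnegative on $K$.

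\begin{lem}\label{l:local}
For $z\in Q$, let $a_z$ be the product of the constraints of $Q$ that are positive at $z$. Then $a_z$ vanishes on every cell not containing $z$, and $a_zf\succeq0$ for every valid $f$.
\end{lem}

\begin{proof}
A face that misses $z$ lies in the zero set of a constraint that is positive at $z$. This gives the first claim. Let $z=(x,\omega)$. For large $M$, the affine function $f+M\Gamma(\cdot,\omega)$ is nonnegative at the vertices of $P$, hence on $P$. If a cell $F\times G$ contains $z$, then $F\subseteq P_\omega$. Therefore $a_zf=a_z\,(f+M\Gamma(\cdot,\omega))$ on $K$.
\end{proof}

There are finitely many distinct polynomials $a_z$, and their sum is positive on $Q$. Let $W$ be a positive multiple of this sum with $W<1$ on $Q$. Put $R=1-W$ and $S_d=1+R+\dots+R^{d-1}$, and choose $\rho<1$ with $R<\rho$ on $Q$. By Schm\"udgen's theorem, $R$ and $\rho-R$ belong to $T$. So do $S_d-1$ and $\rho^d-R^d=(\rho-R)\sum_{i<d}\rho^iR^{d-1-i}$. For every valid $f$,
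\begin{equation}\label{e:W}
Wf\succeq0,\qquad f=S_dWf+R^df .
\end{equation}

\begin{theo}\label{t:geom}
For every MOLP there are constants $M_0$ and $\rho_0<1$ such that $\err_N\le M_0\rho_0^N$ for all $N$.
\end{theo}

\begin{proof}
Let $f$ be valid and choose $M>0$ with $f+M\ge0$ on $P$. Write $Wf=t+p$, where $t\in T$ and $p$ vanishes on $K$. By \eqref{e:W},
\[
f+M\rho^d=S_dt+R^d(f+M)+M(\rho^d-R^d)+S_dp .
\]
There is an integer $c$, independent of $d$, such that the first three terms lie in $T_{cd}$ and $\deg S_d\le cd$. By Lemma \ref{l:dual}(a), $L(f)\ge-M\rho^{\lfloor N/c\rfloor}$ for all large $N$ and all $L\in\LL_N$. Apply this to finitely many inequalities that describe $H$. By Hoffman's error bound, the distance to $H$ is at most a constant times their largest violation.
\end{proof}

Call a cell a \emph{zero cell} of a valid function $f$ if $f$ vanishes on it. The zero set of $f$ in $K$ is the union of the zero cells. A cell \emph{reaches} a point $\zeta$, possibly outside $Q$, if its affine hull contains $\zeta$.

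\begin{defi}
Let $f$ be valid and let $\zeta$ be reached by some zero cell. Let $U_\zeta$ be the affine hull of the union of all cells that reach $\zeta$. Let $\mathcal G_\zeta$ be the set of constraints that vanish on all zero cells that reach $\zeta$, and let $V_\zeta$ be the affine space on which they all vanish. We say that $f$ is \emph{obstructed at} $\zeta$ if it does not vanish identically on $U_\zeta\cap V_\zeta$.
\end{defi}

Thus $V_\zeta$ is the affine hull of the smallest face of $Q$ containing these zero cells. The condition depends only on which cells reach $\zeta$, so there are finitely many cases to check.

\begin{theo}\label{t:crit}
Let $f$ be valid.
\begin{enumerate}
\item[(a)] For a MOLP, if $f$ is obstructed at some point, then there is $\eta>0$ such that every $\LL_N$ contains a functional with $L(f)\le-\eta^N$.
\item[(b)] In the general setting, if all nonempty fibres are simple polytopes and $f$ is nowhere obstructed, then $f\succeq0$.
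\end{enumerate}
Consequently, suppose that the optimal faces of a MOLP are simple, as they are in the nondegenerate case, and write $H=\{x:f_1\ge0,\dots,f_r\ge0\}$. Some order is exact if and only if no $f_i$ is obstructed. Otherwise $\err_N=e^{-\Theta(N)}$.
\end{theo}

\begin{proof}
(a) Let $f$ be obstructed at $\zeta$. Since $f(\zeta)=0$, there is a vector $\tau$ parallel to $U_\zeta$ and $V_\zeta$ with $\partial_\tau f=1$. Write $\tau=\sum_E\tau_E$, where $E$ runs over the cells that reach $\zeta$ and $\tau_E$ is parallel to $E$. Let $0<\varepsilon\le1$, and suppose that $f+\varepsilon$ agrees on $K$ with an expression \eqref{e:rep}. The identity extends to each $\aff E$. Differentiating along each $\tau_E$ at $\zeta$ and adding gives
\[
1=\sum_J\Big(\|q_J(\zeta)\|^2\,\partial_\tau g_J(\zeta)+2g_J(\zeta)\,\langle q_J(\zeta),\partial_\tau q_J(\zeta)\rangle\Big).
\]

Suppose first that $g_J$ vanishes on all zero cells that reach $\zeta$. On each of them some factor of $g_J$ vanishes identically, and this factor vanishes at $\zeta$. If two factors vanish at $\zeta$, then $\partial_\tau g_J(\zeta)=0$. If only one does, it belongs to $\mathcal G_\zeta$, and again $\partial_\tau g_J(\zeta)=0$. As $g_J(\zeta)=0$, the term is zero.

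For the other terms we use a consequence of Chebyshev's bound. If a polynomial of degree at most $N$ on an affine space is bounded by $1$ on a fixed ball, then its value and first derivatives at a fixed point are at most $e^{O(N)}$ in absolute value. Now $g_J$ is bounded below by a positive constant on a relative ball in some zero cell that reaches $\zeta$. There $g_J\|q_J\|^2\le\varepsilon$, so $\|q_J(\zeta)\|\le e^{O(N)}\sqrt\varepsilon$. If moreover $g_J(\zeta)\ne0$, then $g_J$ is bounded below by a positive constant on a relative ball in every cell $E$ that reaches $\zeta$. There $g_J\|q_J\|^2\le f+1$, so $\|\partial_{\tau_E}q_J(\zeta)\|\le e^{O(N)}$.

The number of terms does not depend on $N$, and hence $1\le e^{O(N)}\sqrt\varepsilon$. This fails for $\varepsilon=\eta^N$ with $\eta$ small, and Lemma \ref{l:dual}(b) applies.

(b) As in \cite[Section 3]{BSS}, consider
\[
\OO=\{p:\ MWf\pm p\succeq0\ \text{ for some }M>0\}.
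\]
This is an ideal of the polynomial ring, by \eqref{e:id} and Schm\"udgen's theorem. Membership depends only on the values on $K$. If $0\preceq p\preceq p'$ and $p'\in\OO$, then $p\in\OO$. By Lemma \ref{l:local} and the definition of $W$, every $a_zf$ lies in $\OO$.

\emph{Step 1: if $t\in T$ vanishes on all zero cells, then $t\in\OO$.}
For each $z=(x,\omega)\in K$ we find a polynomial $c_z$ with $c_z(z)\ne0$ and $c_zt\in\OO$. If $f(x)>0$, take $c_z=a_zf$.

Suppose that $f(x)=0$. Choose constraints $w_1,\dots,w_e$ of $P$, one defining each facet of $P_\omega$ through $x$. Since $f$ attains its minimum over $P_\omega$ at $x$, we have $f=\sum_j\mu_jw_j$ on $P_\omega$ with $\mu_j\ge0$. Hence $a_zf=\sum_j\mu_ja_zw_j$ on $K$, and so $a_zw_j\in\OO$ for all $j$ in $J=\{j:\mu_j>0\}$.

As $P_\omega$ is simple, there are vectors $d_j$ parallel to $P_\omega$ with $\partial_{d_j}w_i=\delta_{ij}$. Define
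\[
\pi(x',\omega')=\Big(x'-\sum_{j\in J}w_j(x')d_j,\ \omega'\Big).
\]
This map fixes $z$, sets $w_j$ to zero for $j\in J$, and preserves the other $w_i$. Let $F\times G$ be a cell containing $z$. Near $x$, the face $F$ is described inside $\aff P_\omega$ by conditions $w_i=0$ or $w_i\ge0$. So $\pi$ maps the points of the cell near $z$ to points of the cell where $f=0$. It follows that $t\circ\pi$ vanishes on the cell near $z$, and hence on the whole cell. By Lemma \ref{l:local}, $a_zt=a_z(t-t\circ\pi)$ on $K$. But $t-t\circ\pi$ lies in the ideal generated by the $w_j$, $j\in J$. Thus $a_zt\in\OO$, and we take $c_z=a_z$.

By compactness, a positive combination $c$ of finitely many $c_z^2$ exceeds $1$ on $K$. Then $0\preceq t\preceq ct$ and $ct\in\OO$, so $t\in\OO$.

\emph{Step 2: $f\in\OO$.}
By Hilbert's Nullstellensatz, it suffices to find, for each complex point $\zeta$, a real polynomial $c$ with $c(\zeta)\ne0$ and $c^2f\in\OO$. Say that a cell reaches $\zeta$ if its complexified affine hull contains $\zeta$. A generic real point $\zeta'$ of $\operatorname{Re}\zeta+\R\operatorname{Im}\zeta$ is reached by exactly the same cells. For each cell that does not reach $\zeta$, choose a real affine function that vanishes on it but not at $\zeta$. Let $c$ be their product.

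If no zero cell reaches $\zeta$, then $c^2\in\OO$ by Step 1. Otherwise $f$ vanishes on $U_{\zeta'}\cap V_{\zeta'}$. Hence $f=\sum_{g\in\mathcal G_{\zeta'}}\kappa_gg$ on $U_{\zeta'}$ for some real numbers $\kappa_g$, and $c^2f=\sum_g\kappa_gc^2g$ on $K$. Each $c^2g$ lies in $T$ and vanishes on all zero cells. By Step 1, $c^2f\in\OO$.

\emph{Step 3.} We now have $f\succeq-MWf$ for some $M>0$. Choose $d$ with $M\rho^d\le1$. By \eqref{e:W},
\[
f\succeq(S_d-MR^d)\,Wf\succeq(1-M\rho^d)\,Wf\succeq0 .
\]

The last assertions follow from (a), (b), Lemma \ref{l:dual}(a) and Theorem \ref{t:geom}.
\end{proof}

\begin{cor}\label{c:generic}
Suppose that at every point of $\R^n$, feasible or not, the constraints of $P$ that hold with equality have linearly independent normals. Then some order is exact. For fixed $A$ and $C$, the hypothesis holds for all $b$ outside finitely many hyperplanes.
\end{cor}

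\begin{proof}
The problem is nondegenerate. Let $f$ be valid, let $\zeta=(x^*,\omega^*)$ be reached by a zero cell, and let $w_1,\dots,w_e$ be the constraints of $P$ that vanish at $x^*$. If a zero cell $F\times G$ reaches $\zeta$, then $\aff F$ is cut out by some of the $w_j$, and $f$ is a linear combination of these. By independence, the combination is the same for all such cells. It therefore involves only members of $\mathcal G_\zeta$, and $f$ vanishes on $V_\zeta$. So Theorem \ref{t:crit} applies.

Finally, a minimal dependent set of normals involves a row of $A$. The corresponding hyperplanes have a common point only if $b$ satisfies a nontrivial linear equation.
\end{proof}

The next two results need no nondegeneracy assumption.

\begin{cor}\label{c:three}
For every MOLP with three objectives, some order is exact in the objective space.
\end{cor}

\begin{proof}
Let $Y=CP\subset\R^3$ and let $M$ bound $|b^tu|$ on $D$. We use the general setting with the polytopes $Y$ and
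\[
D'=\{(\lambda,\nu):\ \lambda\in\Lambda,\ -M\le\nu\le\lambda^ty\ \text{ for all }y\in Y\},
\]
and with $\Gamma'=\lambda^ty-\nu$. Let $K'$ be its zero set. The affine map $(x,u,\lambda)\mapsto(Cx,\lambda,b^tu)$ sends $Q$ into $Y\times D'$ and $K$ into $K'$. Hence certificates on $K'$ pull back to certificates on $K$. An affine function $f(y)$ nonnegative on $CH$ is valid for $K'$. The fibres have dimension at most two, so they are simple. By Theorem \ref{t:crit}(b) and Lemma \ref{l:dual}(a), it remains to show that $f$ is nowhere obstructed.

Let $\zeta=(y^*,\lambda^*,\nu^*)$ be reached by a zero cell. Since $\sum_\ell\lambda^*_\ell=1$, the set $\Pi=\{y:(\lambda^*)^ty=\nu^*\}$ is a plane. If a cell $F\times G$ reaches $\zeta$, then $F\subseteq\Pi$, because $\Gamma'$ vanishes on $\aff F\times\aff G$. Consider the faces $F$ of the zero cells that reach $\zeta$. If they span $\Pi$, then $f$ vanishes on $\Pi$ and hence on $U_\zeta$. Otherwise they lie on a line. Each is then either the vertex $y^*$ or the unique one-dimensional face of $Y$ on that line. So one of them, $F$, contains the others. Then $V_\zeta\subseteq\aff(F\times D')$, and $f$ vanishes on $V_\zeta$.
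\end{proof}

\begin{theo}\label{t:two}
For every MOLP with two objectives, some order is exact.
\end{theo}

\begin{proof}
Write $\lambda=\lambda(\theta)=(\theta,1-\theta)$, and let $v(\theta)$ be the optimal value of the weighted problem. Let $0=\theta_0<\dots<\theta_{p+1}=1$ be the endpoints of the maximal intervals on which $v$ is affine. For $0\le s\le p$ there is a point $y^s\in CP$ that is optimal exactly for $\theta\in[\theta_s,\theta_{s+1}]$. It is the only optimal image in the interior of that interval. For $1\le s\le p$, the optimal images at $\theta_s$ form the segment $[y^{s-1},y^s]$. Hence $K$ is the union of the sets $K_0,\dots,K_{2p+2}$ given by
\[
K_{2s}=\{z\in K:\theta=\theta_s\},\qquad K_{2s+1}=\{z\in K:Cx=y^s\}.
\]
With the same range of indices, define
\[
\varphi_{2s}=\lambda(\theta_s)^tCx-v(\theta_s),\qquad\varphi_{2s+1}=\lambda^ty^s-b^tu ,
\]
and put $\varphi_{-1}=\theta$, $\varphi_{2p+3}=1-\theta$ and $\varphi_{-2}=\varphi_{2p+4}=1$. All these affine functions are nonnegative on $Q$. On $K$ we have $b^tu=v(\theta)$. So $\varphi_i$ vanishes on $K_i$, and if $i-j$ is odd, then $\varphi_i$ takes a constant value $e_{i,j}$ on $K_j$. This value is zero exactly when $|i-j|=1$.

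For $0\le i\le2p+1$, let
\[
\pi_i=\frac{\varphi_{i-2}\,\varphi_{i+3}}{e_{i-2,i+1}\,e_{i+3,i}}\ \prod_{\substack{0\le j\le2p+2\\ j\notin[i-1,\,i+2]}}\Big(1-\frac{\varphi_{i(j)}}{e_{i(j),j}}\Big)^2\ \in T,
\]
where $i(j)\in\{i,i+1\}$ has parity opposite to that of $j$. The product over $j$ equals $1$ on $K_i\cup K_{i+1}$ and vanishes on $K_j$ for $j\notin[i-1,i+2]$. The first factor vanishes on $K_{i-1}$ and $K_{i+2}$, when these are defined. Therefore, on $K_j$ with $1\le j\le2p+1$,
\[
\sum_i\pi_i=\pi_{j-1}+\pi_j=\frac{\varphi_{j+2}}{e_{j+2,j-1}}+\frac{\varphi_{j-2}}{e_{j-2,j+1}} .
\]
For $j=2s+1$ this is an affine function of $\theta\in[\theta_s,\theta_{s+1}]$. For $j=2s$ it is an affine function of $Cx\in[y^{s-1},y^s]$. In both cases it equals $1$ at the two endpoints. Also $\pi_0=1$ on $K_0$ and $\pi_{2p+1}=1$ on $K_{2p+2}$. Thus $\sum_i\pi_i=1$ on $K$.

Let $f$ be valid, and let $i^*$ be the even member of $\{i,i+1\}$. Then $\pi_i\varphi_{i^*}=0$ on $K$. For large $M$, each $f+M\varphi_{i^*}$ is nonnegative at the vertices of $P$, hence on $P$. So $f$ agrees on $K$ with $\sum_i\pi_i\,(f+M\varphi_{i^*})\in T$. Lemma \ref{l:dual}(a), applied to finitely many inequalities describing $H$, finishes the proof.
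\end{proof}

We close by applying the criterion to the problems of Section \ref{s:ex}.

\begin{ex}
In $({\rm E}_{1,\Delta})$, let $\zeta=\Psi(0,0,0)$. Its primal part is the infeasible point $x=(0,0,-1)$, where four constraint hyperplanes meet. The segments $\Psi(\gamma_1)$ and $\Psi(\gamma_2)$ lie in zero cells of $f$ that reach $\zeta$. The segment $\Psi(\gamma_0)$ lies in a cell that reaches $\zeta$, hence in $U_\zeta$. It also lies in $V_\zeta$, because $\gamma_0(t)+(t,t,t)=\gamma_1(t)+\gamma_2(t)$ and $(t,t,t)\in\Phi$. Since $f=t$ on this segment, $f$ is obstructed at $\zeta$, and $\err_N=e^{-\Theta(N)}$.

For $\beta=2$ the four hyperplanes no longer meet, and Corollary \ref{c:generic} applies. Theorem \ref{t:main}(c) therefore shows that the order in that corollary cannot be bounded in terms of $m$, $n$ and $k$.
\end{ex}

\section{Conclusions}\label{s:conc}

When products of constraints are included, the grid of \cite{BPB} is not needed to obtain the hull of the weakly Pareto-optimal set for two objectives or for generic right-hand sides. Nor is it needed in the objective space for three objectives. With one more objective, in either space, it can happen that no relaxation is exact. Even when one is, three variables and three objectives suffice to force an order proportional to the square root of the largest coefficient.

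Our lower bounds concern relaxations in the variables $(x,u,\lambda)$. They allow arbitrary valid equations, but not new variables or new cutting planes. We have not determined whether Theorem \ref{t:crit}(b) holds when some optimal face is not simple, or which of the positive results remain true without products of constraints.

\end{document}
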